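# Optimal Allocation of a Hard Update Budget under Unknown Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is deployed for $T$ steps on drifting data and may compute only $N$ stochastic gradients. Piaseczny, Shisher, Wang and Brinton bound its time-averaged squared gradient norm in terms of the total drift and the smallest probability of an update. We replace this bound by one that depends on when the drift occurs. Our policy is causal, is told nothing about the drift, and never exceeds its budget. For fixed smoothness, loss range and positive noise level, its error on every drift schedule is within a factor $O\big(\sqrt{\min\{\log N,\,T/N\}}\big)$ of the minimax error of policies that know the schedule. We prove that no policy achieves a factor of smaller order. The same policy attains the total-drift rate of optimally tuned SGD with no logarithmic loss, and on bursty drift it beats every uniform-rate policy by a power of $T$. The lower bounds hold in high dimension against all randomized policies, including those that see the exact loss for free at every step.

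## 1 Introduction

A device that serves a learned model must keep updating it as the data change, but it can often afford an update at only a small fraction $\rho=N/T$ of the steps. Piaseczny et al. [1] study this problem for smooth nonconvex losses and propose the threshold policy RCCDA. Their main result, Theorem 5.1 of [1], bounds the time-averaged squared gradient norm. Suppose the loss is $L$-smooth with range $[0,B]$, the gradient variance is at most $\sigma^2$, and consecutive data distributions have KL divergence at most $\delta_t$. The explicit form of their bound [1, Corollary 5.2] is then

$$
\frac{B\big(1+\sqrt2\sum_t\sqrt{\delta_t}\big)}{T(\eta P_{\min}-L\eta^2/2)}+\frac{L\eta\,\sigma^2}{2P_{\min}-L\eta},\qquad \eta<\frac{2P_{\min}}L. \tag{1}
$$

Here $\eta$ is the learning rate and $P_{\min}$ is a lower bound on the conditional probability of updating at each step.

**Fundamental Challenges.** The budget forces $P_{\min}\le\rho$, so (1) favors updating at a uniform rate. It is vacuous for a policy that sometimes skips an update with certainty. It therefore cannot explain the experimental finding of [1] that updates should be concentrated near bursts of drift. Proving such a gain raises two difficulties. The policy must notice drift while computing few gradients. It must also decide how much to spend on one burst without knowing whether a worse one will follow. This leads to our question:

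***How closely can a causal policy with a hard budget match the best policy that knows the whole drift schedule?***

**Contributions.** We determine the answer up to constants.

- **Policy design.** We introduce Priced Allowance Doubling (PAD), which uses at most $N$ gradients on every sample path (Theorem 5.3).
- **Convergence analysis.** PAD competes with every allocation of updates over time (Theorem 5.1). In particular, without knowing the drift, it improves the two terms of the optimally tuned bound (1) by factors of order $1/\rho$ and $1/\sqrt\rho$ (Corollary 5.2).
- **Optimality.** We identify the minimax error for each known schedule (Theorem 5.4). For fixed $L,B,\sigma>0$, we show that the cost of not knowing the schedule is exactly of order $\sqrt{\min\{\log N,T/N\}}$ (Theorem 5.5).

## 2 Related Work

**Optimization under Drift.** The descent analysis of nonconvex SGD is due to Ghadimi and Lan [2], and variation budgets were developed by Besbes, Gur and Zeevi [3]. Stationarity guarantees for changing losses appear in [4, 5] and, for composite losses, in [6]. These works receive feedback in every round, so the choice of update times does not arise.

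**Learning with a Budget.** Li and Li [7] obtain near-optimal regret for nonstationary bandits with a query budget. Their bound depends on the total variation, and their queries are paced almost uniformly. Closest in spirit to our benchmark is the work of Chen, Luo, Ma and Zhang [8], whose active linear regression algorithm competes with an oracle that divides labels among hidden domains. Beytur et al. [9] allocate training effort when the learning curve and the law of concept durations are known. Demidovich and Richtárik [10] give matching bounds for regression with a known drift speed and a limited number of optimizer calls. We know of no earlier guarantee against the best allocation of updates for nonconvex losses, and no earlier determination of the cost of competing with it.

**Borrowed Techniques.** Restarting when a stationary guarantee fails is a familiar idea in nonstationary bandits [11, 12], and a baseline query rate is used in [7]. Inner products of stochastic gradients were used as a diagnostic by Pflug [13]. Rising prices and nested lower-bound scenarios are standard for online knapsack problems [14]. Our hard instances adapt the chain of Carmon et al. [15] and its stochastic version by Arjevani et al. [16]. Their instances for randomized algorithms are unbounded above, so we change the construction to obtain bounded sample losses and to respect a prescribed KL schedule.

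## 3 Methodology

### 3.1 System Model

At time $t\in\{1,\dots,T\}$ the data have law $\mathcal D_t$, and the loss of $\theta\in\mathbb R^d$ is $F_t(\theta)=\mathbb E_{z\sim\mathcal D_t}f(\theta,z)$. The sequence $(\mathcal D_t)$ is fixed before the interaction.

The agent enters step $t$ with parameters $\theta_{t-1}$, where $\theta_0$ is arbitrary. At no cost, it may observe $F_t(\theta_{t-1})$ and the loss on an inference batch. It then chooses $\pi_t\in\{0,1\}$. If $\pi_t=1$, it receives $\nabla f(\theta_{t-1},\zeta_t)$, the average gradient on a fresh i.i.d. batch $\zeta_t$ from $\mathcal D_t$. We call this an *update*. Finally it selects $\theta_t$. It has no other access to the data.

A *policy* is any causal, possibly randomized rule for these choices that satisfies $\sum_t\pi_t\le N$ on every feedback sequence, where $1\le N\le T$. It may vary its step size and accumulate gradients before applying them. A constant update cost $\lambda$ and an average budget $\bar\lambda$, in the notation of [1], correspond to $N=\lfloor T\bar\lambda/\lambda\rfloor$.

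### 3.2 Problem Formulation

As in [1], the error is

$$
\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_t(\theta_{t-1})\|^2 .
$$

A *drift schedule* $\delta=(\delta_1,\dots,\delta_{T-1})$ divides time into *epochs*. Set $t_1=1$, and let $t_{k+1}$ be the first $t\le T$ with $\sum_{i=t_k}^{t-1}\sqrt{\delta_i}>1$, as long as one exists. The times $t_1<\dots<t_K$ start consecutive intervals $I_1,\dots,I_K$ that partition $\{1,\dots,T\}$. Write $T_k=|I_k|$ and note that

$$
K\le V:=1+\sum_t\sqrt{\delta_t}.
$$

Define

$$
r(n)=\min\Big\{LB,\ \frac{LB}n+\sigma\sqrt{\frac{LB}n}\Big\},\qquad r(0)=LB,
$$

and, minimizing over real $n_k$,

$$
\Phi(\delta)=\min\Big\{\frac1T\sum_{k=1}^K T_k\,r(n_k)\ :\ 0\le n_k\le T_k,\ \sum_kn_k\le N\Big\}. \tag{2}
$$

Thus $r(n)$ is the SGD rate with $n$ gradients, and $\Phi$ is the value of the best division of the budget among epochs.

We assume $\sigma>0$ and write

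$$
\rho=\frac NT,\qquad s=\frac{\sigma^2}{LB},\qquad H=\min\Big\{\ln(eN),\frac TN\Big\}.
$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 4 Policy Design

**Idea and Overview.** Within an epoch, the total descent available to SGD is $O(B)$. A much larger measured descent is therefore evidence that the epoch has ended. PAD runs SGD in blocks, slows down after each block that gives no such evidence, and restarts when the evidence appears. A rising price on gradients enforces the budget.

### 4.1 Policy Derivation

**Probes.** Let $b=\lceil s\rceil$ and cut time into *frames* of $2b$ steps. A *probe* computes a gradient at every step of one frame, with the parameters held fixed. It returns the averages $g$ and $g'$ over the two halves of the frame. The product $\langle g,g'\rangle$ measures the squared gradient without a bias from the noise. Because the halves are adjacent, it also detects drift that oscillates between probes.

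**Allowances and Prices.** Each block has an *allowance* $A$, which will bound its expected cumulative error up to a factor $O(bLB)$. It consists of $n$ *slots* of $w$ frames each, with one probe per slot and step size $w/(AL)$. At price $\mu$, a pair of positive integers $(n,w)$ is *feasible* if

$$
w\le A,\qquad nw^2s\le bA^2,\qquad\text{and}\qquad\big(n\mu\le A\ \text{ or }\ w\ge8/\rho\big). \tag{3}
$$

The first condition keeps the step size at most $1/L$. The second limits the accumulated noise. The third says that the probes are either paid for from the allowance or sparser than a baseline rate.

### 4.2 Our Algorithm

> **Algorithm 1 (PAD).** Input: $T,N,L,B,\sigma$.
>
> If $N<8b$, never update. Otherwise set $A=1$ and $Z=1/\rho$, and repeat the following *block* until time $T$.
>
> 1. Set $Z\leftarrow Z+A$ and $\mu=4b\ln(eN)Z/N$.
> 2. If no feasible pair has $nw>A$, wait for $A$ frames and go to step 5.
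> 3. Choose a feasible pair maximizing $nw$. Set $\eta=w/A$ and $Q=0$.
> 4. In each of the next $n$ slots, hold $\theta$ fixed and probe one uniformly random frame. At the end of the slot set
> $$\theta\leftarrow\theta-\frac\eta L\cdot\frac{g+g'}2,\qquad Q\leftarrow Q+\frac{\eta\langle g,g'\rangle}{LB}.$$
> If $Q>72$, raise an *alarm* and go to step 5.
> 5. Set $A\leftarrow1$ after an alarm, and $A\leftarrow2A$ otherwise.

The ledger $Z$ records all allowances granted so far and is never reset. PAD stores $O(1)$ vectors and does not use the loss observations.

## 5 Theoretical Analysis

We state the guarantees for PAD first and the lower bounds afterwards. Complete proofs are in the appendices.

### 5.1 Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla F_t$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** For all $\theta$ and $t$, the vector $\nabla f(\theta,\zeta_t)$ has mean $\nabla F_t(\theta)$, and $\mathbb E\|\nabla f(\theta,\zeta_t)-\nabla F_t(\theta)\|^2\le\sigma^2$.

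**Assumption 3 (Bounded Drift).** $\mathrm{KL}(\mathcal D_t\,\|\,\mathcal D_{t+1})\le\delta_t$ for $t<T$.

**Assumption 4 (Bounded Loss).** $0\le f(\theta,z)\le B$ for all $\theta$ and $z$.

These are the assumptions of [1], imposed at all parameter values. Assumption 4 is stated per sample, which is the form that Pinsker's inequality requires, there and here. As in [1], the batch size is unrestricted, and we regard it as part of the instance.

**Theorem 5.1.** *Under Assumptions 1–4, for all real $n_k\in[0,T_k]$ with $\sum_kn_k\le N/\ln(eN)$, PAD satisfies*

$$
\mathcal E\le\frac CT\sum_{k=1}^K T_k\,r(n_k+\rho T_k).
$$

**Corollary 5.2.** *Under Assumptions 1–4, PAD satisfies all three bounds*

$$
\mathcal E\le C\Big(\frac{LBK}N+\sigma\sqrt{\frac{LBK}N}\Big),\qquad \mathcal E\le CH\,\Phi(\delta),\qquad \mathcal E\le C_s\sqrt H\,\Phi(\delta),
$$

*where $C_s$ depends only on $s$.*

The proof (Appendix A) has three steps. First, the alarm limits the expected error of a block under arbitrary drift, so it suffices to bound the final ledger. Second, an alarm within a single epoch has probability at most $1/8$. Third, the remaining allowances are bounded on every sample path by the error of any competing allocation plus its cost at the final price. That price is proportional to the ledger, so the resulting inequality can be solved for the ledger.

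**Discussion.** Since $P_{\min}\le\rho$, the restriction on $\eta$ and the AM–GM inequality show that (1) is at least

$$
\max\Big\{\frac1{2\rho}\cdot\frac{LBV}N,\ \ \frac1{\sqrt\rho}\cdot\sigma\sqrt{\frac{2LBV}N}\Big\}
$$

for every $\eta$. The first bound of Corollary 5.2 removes both powers of $1/\rho$. Uniform-rate SGD can also do this if it is tuned with knowledge of $V$. The main gain comes from the freedom to choose the $n_k$.

Put $S_\alpha=\sum_kT_k^\alpha$. In (2), divide half the budget in proportion to $T_k^{1/2}$ and half in proportion to $T_k^{2/3}$, and cap each share at $T_k$. This gives

$$
\Phi(\delta)\le C\left(\frac{LB\,S_{1/2}^2}{TN}+\frac{\sigma\sqrt{LB}\,S_{2/3}^{3/2}}{T\sqrt N}+\frac{LBK+\sigma\sqrt{LB}\,S_{1/2}}T\right).
$$

When the epoch lengths are uneven, this can be far smaller than the total-drift bound.

### 5.2 Stability Analysis

**Theorem 5.3.** *PAD makes at most $N$ updates on every feedback sequence.*

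The proof is in Appendix B. For comparison, Theorem 5.3 of [1] allows an expected excess of order $T^{-1/2}$ in the average cost, and it is stated for an exact estimator of a quantity that depends on future data.

### 5.3 Optimality Analysis

Let $\mathcal R(\pi,\delta)$ be the supremum of the error of policy $\pi$ over instances in dimension $d$ that satisfy Assumptions 1–4. Let $\mathcal R^*(\delta)=\inf_\pi\mathcal R(\pi,\delta)$. The policy in this infimum may be tailored to $\delta$.

**Theorem 5.4 (Known schedule).** *There is $d_0(T)$ such that for all $d\ge d_0(T)$ and every schedule $\delta$,*

$$
c\,\max\Big\{\Phi(\delta)-\frac{LBK}T,\ \min\{1,\sqrt s\}\,\Phi(\delta)\Big\}\le\mathcal R^*(\delta)\le C\,\Phi(\delta).
$$

**Theorem 5.5 (Unknown schedule).** *For all $1\le N\le T$ and $d\ge d_0(T)$,*

$$
\inf_\pi\sup_\delta\frac{\mathcal R(\pi,\delta)}{\mathcal R^*(\delta)}\asymp\sqrt H,
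$$

*with constants depending only on $s$. In the nearly noiseless case $s\le1/N$,*

$$
\inf_\pi\sup_\delta\frac{\mathcal R(\pi,\delta)}{\Phi(\delta)}\asymp H,
$$

*with absolute constants. PAD attains both orders.*

For the lower bounds (Appendix C), we mix a fresh hard function into the data before each epoch. For Theorem 5.5 we use about $H/4$ stages of increasingly rapid drift. Some stage receives only $O(N/H)$ updates in expectation, and the adversary stops the drift after that stage.

**Discussion.** Consider a single burst. Take $L=B=\sigma=1$ and $N=T^{3/4}$. Let $\delta_t=4$ at the multiples of $T^{1/4}$ up to $T^{3/4}$, and $\delta_t=0$ elsewhere.

| Bound or policy | Error |
|---|---|
| Bound (1), optimally tuned | $\Omega(1)$ |
| Total-drift bound $r(N/K)$ | $\Theta(T^{-1/8})$ |
| Uniform or periodic update times, any optimizer (worst case) | $\Omega(T^{-1/4})$ |
| PAD | $O(T^{-3/8}\sqrt{\log T})$ |
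| Minimax error with the schedule known | $\Theta(T^{-3/8})$ |

The third row follows from Proposition C.2 with $a_k=8$. The last two rows follow from $\Phi\asymp T^{-3/8}$, which is attained by giving half the budget to the burst.

## 6 Conclusion and Limitations

A causal policy can divide a hard budget almost as well as one that knows the drift schedule, and PAD loses only the unavoidable factor.

PAD needs bounds on $L$, $B$ and $\sigma$. We have not optimized its constants or tested it experimentally. The lower bounds require high dimension. If constants uniform in $s\to0$ are wanted, Theorem 5.4 leaves an additive gap of $LBK/T$. For varying update costs, taking $N=\lfloor T\bar\lambda/\max_t\lambda(t)\rfloor$ preserves the budget, but we claim optimality only for constant costs.

## References

[1] A. Piaseczny, M. K. C. Shisher, S. Wang, C. G. Brinton. RCCDA: Adaptive model updates in the presence of concept drift under a constrained resource budget. NeurIPS 2025; arXiv:2505.24149.

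[2] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[3] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 2015.

[4] A. Roy, K. Balasubramanian, S. Ghadimi, P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616.

[5] M. Fahrbach, A. Javanmard, V. Mirrokni, P. Worah. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634.

[6] N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218.

[7] S. Li, J. Li. Constrained feedback learning for non-stationary multi-armed bandits. arXiv:2509.15073.

[8] Y. Chen, H. Luo, T. Ma, C. Zhang. Active online learning with hidden shifting domains. arXiv:2006.14481.

[9] H. B. Beytur, H. Vikalo, K. S. Chan, G. de Veciana. Optimal resource allocation for ML model training and deployment under concept drift. arXiv:2512.12816.

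[10] Y. Demidovich, P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.

[11] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT 2021.

[12] J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. COLT 2022.

[13] G. Ch. Pflug. Non-asymptotic confidence bounds for stochastic approximation algorithms with constant step size. *Monatsh. Math.*, 1990.

[14] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE 2008.

[15] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

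---

# Appendix

Replacing $f(\theta,z)$ by $f(\sqrt{B/L}\,\theta,z)/B$, we assume throughout that $L=B=1$ and $\sigma^2=s$. This divides all errors by $LB$. Now $r(n)=\min\{1,1/n+\sqrt{s/n}\}$ is nonincreasing, and

$$
r(n/a)\le a\,r(n)\quad(a\ge1),\qquad r(n)\ge\min\Big\{1,\frac b{2n}\Big\}. \tag{4}
$$

For the second inequality, use $b=1$ if $s\le1$, and $b\le2s$ otherwise.

## A Convergence Proofs

### A.1 Preliminaries

If $h$ is $L'$-smooth, comparing its values at $x\pm\nabla h(x)/L'$ gives

$$
\|\nabla h(x)\|^2\le L'(\sup h-\inf h). \tag{5}
$$

In particular $\|\nabla F_t\|\le1$. Pinsker's inequality gives $\|F_{t+1}-F_t\|_\infty\le\sqrt{\delta_t}$, so these differences sum to at most $1$ inside an epoch.

**Lemma A.1.** *Let $h_1,\dots,h_n$ be $1$-smooth with values in $[0,1]$, and let $\sum_i\|h_{i+1}-h_i\|_\infty\le1$. Let $x_{i+1}=x_i-\eta g_i$ with $0<\eta\le1$, where $g_i$ is conditionally unbiased for $\nabla h_i(x_i)$ with variance at most $v$. Then*

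$$
\eta\sum_{i=1}^n\mathbb E\|\nabla h_i(x_i)\|^2\le4+n\eta^2v.
$$

*Proof.* Smoothness gives $\frac\eta2\mathbb E\|\nabla h_i(x_i)\|^2\le\mathbb E[h_i(x_i)-h_i(x_{i+1})]+\eta^2v/2$. The bracketed terms sum to at most $1+\sum_i\|h_{i+1}-h_i\|_\infty\le2$. ∎

If $N<8b$, Theorem 5.1 follows from $\mathcal E\le1$ and $r(n_k+\rho T_k)\ge r(2N)\ge1/32$. Assume from now on that $N\ge8b$.

For the analysis, extend the environment past $T$ with no further drift and let the last block finish. Write $Z_0=1/\rho$, and let $Z^*$ and $\mu^*$ be the final ledger and price.

A *run* is a maximal sequence of consecutive blocks with allowances $1,2,4,\dots$. If its last allowance is $A$, its allowances sum to less than $2A$. A block without an alarm lasts at least as many frames as its allowance. So the run contains at least $A$ frames that start by time $T$. Hence

$$
Z^*-Z_0\le2\sum_{\text{runs}}(\text{last allowance of the run})\le2T. \tag{6}
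$$

### A.2 Analysis of One Block

For a frame $e$, let $\bar F_e$ be the average of $F_t$ over $e$, and let $F_e^-,F_e^+$ be the averages over its two halves. At the parameters in use during $e$, put

$$
m_e=\langle\nabla F_e^-,\nabla F_e^+\rangle=\|\nabla\bar F_e\|^2-\tfrac14\|\nabla F_e^--\nabla F_e^+\|^2 .
$$

Also put $\Delta_e=\min\{1,\sum_{t:\,t,t+1\in e}\sqrt{\delta_t}\}$. For $t,t'\in e$, applying (5) to $F_t-F_{t'}$ gives $\|\nabla F_t-\nabla F_{t'}\|^2\le4\Delta_e$. Therefore

$$
\|\nabla F_t\|^2\le2\|\nabla\bar F_e\|^2+8\Delta_e\le2m_e+10\Delta_e\qquad(t\in e). \tag{7}
$$

Call an alarm *false* if its block, from its start to the alarm, lies inside one epoch.

**Lemma A.2.** *Condition on the history before a block of allowance $A$. The probability of a false alarm is at most $1/8$. Under arbitrary drift, $\mathbb E\sum_{e\in\text{block}}m_e\le77A$.*

*Proof.* A waiting block raises no alarm and has $A$ frames, each with $m_e\le1$.

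For any other block, draw the probed frames $e_1,\dots,e_n$ in advance, and imagine running all $n$ slots regardless of alarms. After $j$ slots,

$$
Q_j=\eta\sum_{i\le j}m_{e_i}+W_j,
$$

where $W$ is a martingale. The two half-averages of a probe are conditionally independent. Their means have norm at most $1$, and their variances are at most $s/b\le1$. So their inner product has variance at most $2s/b+(s/b)^2\le3s/b$. By (3), $\mathbb EW_n^2\le3n\eta^2s/b\le3$. Doob's inequality then gives $\mathbb EW^*\le2\sqrt3<4$ for $W^*=\max_j|W_j|$.

Let $n'$ be the number of initial slots contained in the epoch where the block starts. Fix the probed frames. Comparing equal positions in these frames shows that $\sum_{i<n'}\|\bar F_{e_{i+1}}-\bar F_{e_i}\|_\infty\le1$. Lemma A.1 and (3) give

$$
\mathbb E\,\eta\sum_{i\le n'}\|\nabla\bar F_{e_i}\|^2\le5 .
$$

Since $m_e\le\|\nabla\bar F_e\|^2$, a false alarm implies $\eta\sum_{i\le n'}\|\nabla\bar F_{e_i}\|^2+W^*>72$. By Markov's inequality this has probability at most $9/72=1/8$.

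Let $\nu$ be the number of slots actually executed. Since $Q_{\nu-1}\le72$ and $\eta m_{e_\nu}\le1$,

$$
\eta\sum_{i\le\nu}m_{e_i}\le73+W^* .
$$

The event $\{\nu\ge i\}$ and the parameters used in slot $i$ are independent of the uniform choice of $e_i$. Thus

$$
\mathbb E\sum_{e\in\text{block}}m_e=w\,\mathbb E\sum_{i\le\nu}m_{e_i}\le\frac{77w}\eta=77A.\qquad∎
$$

### A.3 Proof of Theorem 5.1

By (4), multiplying all $n_k$ by $10^{-4}$ increases the claimed bound by at most a constant factor. We may therefore assume $\sum_kn_k\le10^{-4}N/\ln(eN)$. Define

$$
\bar n_k=n_k+\rho T_k,\qquad \tau_k=\frac{T_k}{2b},\qquad \Gamma=\sum_k\tau_kr(\bar n_k),\qquad \Lambda_k=\tau_kr(\bar n_k)+\frac{\mu^*n_k}{2b}.
$$

Since $\bar n_k\le2\min\{T_k,N\}$, inequality (4) and the definition of the price give

$$
\min\{\tau_k,1\}\le8\tau_kr(\bar n_k),\qquad Z_0\le8\Gamma,\qquad \sum_k\Lambda_k\le\Gamma+2\cdot10^{-4}Z^*. \tag{8}
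$$

**Lemma A.3.** *Suppose a block of allowance $A$ lies in $[1,T]$ and ends without an alarm. Let $\mathcal K$ index the epochs it meets. Then $A\le72\sum_{k\in\mathcal K}\Lambda_k$.*

*Proof.* Suppose not, and let $\ell$ be the length of the block in frames. We show that

$$
\ell\ge\frac{A\tau_k}{72\Lambda_k}\qquad\text{for every }k\in\mathcal K. \tag{9}
$$

Summing then gives $\sum_{k\in\mathcal K}\tau_k<\ell$, which is impossible because these epochs cover the block.

Fix $k\in\mathcal K$ and put

$$
\epsilon=\frac{\Lambda_k}{\tau_k}=r(\bar n_k)+\frac{\mu^*n_k}{T_k},\qquad p=\frac{\bar n_k}{T_k}\in(0,2].
$$

If $72\epsilon\ge1$, then (9) follows from $\ell\ge A$.

Otherwise $r(\bar n_k)\le\epsilon<1$, so $b/(2\bar n_k)\le\epsilon$ by (4), and $s\le\epsilon^2\bar n_k$. As $\bar n_k=2b\tau_kp$, these inequalities read

$$
1/p\le4\Lambda_k,\qquad s/b\le2\epsilon p\Lambda_k .
$$

Take $w=\lceil16/p\rceil$ and $n=\lceil A/(72\epsilon w)\rceil$. We check the three conditions in (3).

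1. We have $w\le18/p\le72\Lambda_k<A$. Hence $A/(72\epsilon w)>1$, and so $n\le A/(36\epsilon w)$.
2. It follows that $nw^2s/b\le A\Lambda_kwp/18\le A\Lambda_k\le A^2$.
3. If $n_k\ge\rho T_k$, then $\mu^*p\le2\epsilon$, so $n\mu^*\le A\mu^*p/(576\epsilon)\le A$. This suffices, because the price in the block is at most $\mu^*$. If $n_k<\rho T_k$, then $p\le2\rho$, so $w\ge8/\rho$.

The pair is feasible, so $\ell\ge nw\ge A/(72\epsilon)$. This is (9). ∎

**Bounding the ledger.** Let $\mathcal F$ be the sum of the allowances of blocks that end in a false alarm. Lemma A.2 gives $\mathbb E\mathcal F\le\mathbb EZ^*/8$.

Consider a run, other than the last, whose closing alarm is not false. It lies in $[1,T]$. Its last allowance $A$ satisfies

$$
A\le144\sum_{k:\ I_k\text{ meets the run}}\Lambda_k .
$$

For $A\ge2$, this is Lemma A.3 applied to its penultimate block. For $A=1$, the run contains a whole frame, so $1\le\sum_k\min\{\tau_k,1\}$ over the epochs it meets, and (8) applies.

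Such a run is not contained in one epoch, so it contains an endpoint of every epoch it meets. Each epoch therefore meets at most two such runs.

The last allowance of the final run is at most $144\sum_{k=1}^K\Lambda_k$ by the same two cases, using $\sum_k\tau_k\ge1$ when $A=1$. By (6) and (8),

$$
Z^*\le Z_0+864\sum_k\Lambda_k+2\mathcal F\le872\,\Gamma+\tfrac14Z^*+2\mathcal F .
$$

Since $Z^*$ is bounded, we may take expectations and rearrange to get $\mathbb EZ^*\le1744\,\Gamma$.

**Bounding the drift inside frames.** The frames contained in $I_k$ contribute at most $1$ to $\sum_e\Delta_e$, and they exist only if $\tau_k\ge1$. Each epoch meets at most two frames that cross an epoch boundary. Comparing lengths, at most $2\sum_k\min\{\tau_k,1\}$ such frames lie in $[1,T]$. At most one further frame crosses time $T$. Hence

$$
\sum_e\Delta_e\le4\sum_k\min\{\tau_k,1\}\le32\,\Gamma .
$$

**Conclusion.** Sum (7) over all steps of all blocks and apply Lemma A.2:

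$$
T\mathcal E\le2b\,\big(154\,\mathbb EZ^*+320\,\Gamma\big)\le C\sum_kT_kr(\bar n_k).\qquad∎
$$

### A.4 Proof of Corollary 5.2

For the first bound, take $n_k=0$ and use $\sum_k\sqrt{T_k}\le\sqrt{KT}$.

For the others, let $(n_k^*)$ attain (2) and take $n_k=n_k^*/\ln(eN)$. Since $\rho T_k\ge\rho n_k^*$, we have $n_k+\rho T_k\ge n_k^*/H$. The second bound now follows from (4). The third follows from

$$
\min\{1,\sqrt s\}\min\{1,n^{-1/2}\}\le r(n)\le(1+\sqrt s)\min\{1,n^{-1/2}\}.\qquad∎ \tag{10}
$$

## B Stability Proof

We prove Theorem 5.3. We may assume $N\ge8b$. Inequality (6) holds for any feedback and gives $Z^*/Z_0\le1+2N\le eN$.

Let $Z_i=Z_{i-1}+A_i$ be the ledger in block $i$. Then $A_i/Z_i\le\ln(Z_i/Z_{i-1})$. So the blocks with $n\mu\le A$ make at most

$$
\sum_i\frac{2bA_i}{\mu_i}=\frac N{2\ln(eN)}\sum_i\frac{A_i}{Z_i}\le\frac N2
$$

updates. In the other blocks, each slot lasts at least $16b/\rho$ steps. At most $N/(16b)+1$ such slots start by time $T$, and they make at most $N/8+2b\le3N/8$ updates. The total is at most $N$. ∎

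## C Optimality Proofs

### C.1 A Bounded Chain

Let $D$ be large. For $x\in\mathbb R^D$ and $u=(u^1,\dots,u^D)\in(\mathbb R^2)^D$, define

$$
\psi(x)=D^{-3/4}\big(\cos(D^{1/4}x^i),\ \sin(D^{1/4}x^i)\big)_{i\le D},\qquad y(x)=\langle u,\psi(x)\rangle,\qquad q(x)=\|\nabla y(x)\|^2 .
$$

The vectors $\partial_i\psi(x)$ are orthogonal, each of norm $D^{-1/2}$. Let $\Pi_x$ be the projection onto their span. Then

$$
\|\psi(x)\|=D^{-1/4},\qquad q(x)=\|\Pi_xu\|^2/D. \tag{11}
$$

Call $u$ *regular* if $\|u\|^2\le4D$ and $\max_i\|u^i\|\le D^{1/8}$. A standard Gaussian vector is regular with probability tending to $1$ as $D\to\infty$. Both $y$ and $q$ are sums of functions of one coordinate, and $|\partial_i^ly|\le D^{(l-3)/4}\|u^i\|$ for $l\ge1$. So for regular $u$,

$$
\|\nabla y\|\le2,\qquad \|\nabla^2y\|,\ \|\nabla q\|,\ \|\nabla^2q\|\le4D^{-1/8}. \tag{12}
$$

Take $m$ *cells* $x_1,\dots,x_m\in\mathbb R^D$. Cell $j$ has its own vector $u_j$ and its own functions $y_j,q_j$ of $x_j$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\phi=1+\tanh$. Define $h_1=\phi(y_1)$ and, for $j\ge2$,

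$$
h_j=\big[\Psi(y_{j-1})+1-\Psi(4q_{j-1})\big]\phi(y_j)-\Psi(-y_{j-1})\,\phi(-y_j).
$$

This is a chain of the type in [15]. The added term $1-\Psi(4q_{j-1})$ activates the next cell near critical points of $y_{j-1}$. Further define

$$
\nu_j=(1-\Psi(2y_j))(1-\Psi(-2y_j))\Psi(2q_j),\qquad \Theta_j=\prod_{i=j}^m\nu_i,
$$

$$
G=\sum_{j=1}^mh_j,\qquad S=\sum_{j=1}^m\Theta_jh_j .
$$

Cell $j$ is *quiet* at $x$ if $|y_j|<1/4$ and $q_j>1/2$. A quiet cell has $\nu_j=1$ near $x$. If $\nu_j>0$ at $x$ and $j<m$, then $h_{j+1}=0$ near $x$.

**Lemma C.1.** *Suppose all $u_j$ are regular and $D$ exceeds an absolute constant.*

*(a) Everywhere, $|G|\le Cm$, $\|\nabla G\|^2\le Cm$, $\|\nabla^2G\|\le C$ and $\|\nabla S\|\le C$.*

*(b) If some cell is quiet at $x$, then $\|\nabla G(x)\|\ge1/10$.*

*(c) If cells $j,\dots,m$ are quiet at $x$, then near $x$*

$$
G=\sum_{i\le j}h_i,\qquad G-S=\sum_{i<j}\Big(1-\prod_{i\le l<j}\nu_l\Big)h_i .
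$$

*In particular, $G(x)$ and $\nabla(G-S)(x)$ are determined by $x$, $u_1,\dots,u_{j-1}$ and the number $y_j(x_j)$. The vector $\nabla S(x)$ is determined by $x$ and $u_1,\dots,u_j$.*

*Proof.* (a) By (12), each $h_j$ and $\nu_j$ is bounded by an absolute constant, as are its first two derivatives. Each $h_j$ involves at most two adjacent cells. This proves the bounds on $G$.

The functions $\Theta_j$ are nonnegative, so $\nabla\Theta_j=0$ wherever $\Theta_j=0$. If all of them vanish at $x$, then $\nabla S(x)=0$. Otherwise let $J$ be the least index with $\Theta_J(x)>0$. Then $h_j=0$ near $x$ for $j>J$, so $\nabla S(x)=\nabla(\Theta_Jh_J)(x)$.

The nonnegative function $1-\nu_i$ has bounded Hessian, so $\|\nabla\nu_i\|^2\le C(1-\nu_i)$. Different cells use disjoint coordinates, and hence

$$
\|\nabla\Theta_J\|^2\le C\sum_{i\ge J}(1-\nu_i)\prod_{l\ge J,\ l\ne i}\nu_l\le C .
$$

The last step holds because the sum is the probability of exactly one failure in independent trials with success probabilities $\nu_l$.

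(b) Let $j$ be the first cell with $|y_j|<1$ and $q_j>1/8$. Regard the $y_i$ and $q_i$ as independent variables. Every $h_i$ is nondecreasing in $y_j$. If $j>1$, the choice of $j$ gives

$$
\Psi(y_{j-1})+\Psi(-y_{j-1})+1-\Psi(4q_{j-1})\ge1 .
$$

In all cases, therefore, $\partial G/\partial y_j\ge\phi'(1)>0.4$. Also $|\partial G/\partial q_j|\le C$. By (12),

$$
\|\nabla_{x_j}G\|\ge0.4/\sqrt8-CD^{-1/8}\ge1/10 .
$$

(c) Near $x$ we have $\nu_i=1$ for $i\ge j$ and $h_i=0$ for $i>j$. ∎

### C.2 Embedding Chains in a Drift Schedule

**Proposition C.2.** *There is $d_0(T)$ such that the following holds for $d\ge d_0(T)$. Fix a schedule $\delta$ and numbers $a_1,\dots,a_K\in(0,4T]$. There is a random instance, always satisfying Assumptions 1–4, on which every policy has*

$$
\mathbb E\sum_{t\in I_k}\|\nabla F_t(\theta_{t-1})\|^2\ge c\,T_k\,r(a_k)\Big(\frac34-\frac{U_{k-1}+U_k}{a_k}\Big)\qquad(1\le k\le K). \tag{13}
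$$

*Here $U_0=0$, and the $U_k\in[0,T_k]$ are numbers depending on the policy, with $\sum_kU_k\le N$. If the update times do not depend on feedback, $U_k$ is the expected number of updates in $I_k$.*

*Proof.* **Step 1: the data.** A sample is a pair $(k,v)$. The label $k\in\{1,\dots,K\}$ has law $\omega_t$, and $v$ is independent and uniform on $[0,1]$. Write $\mathbf e_k$ for the point mass at $k$ and set $\omega_1=\mathbf e_1$. For $k<K$ and $t_k\le t\le t_{k+1}$, set

$$
\omega_t=(1-\alpha_{k,t}^2)\,\omega_{t_k}+\alpha_{k,t}^2\,\mathbf e_{k+1},\qquad \alpha_{k,t}=\frac13\min\Big\{1,\sum_{i=t_k}^{t-1}\sqrt{\delta_i}\Big\}.
$$

Keep $\omega_t$ constant on $I_K$.

For $t\in I_k$ with $k<K$, write $\alpha=\alpha_{k,t}$ and $\alpha'=\alpha_{k,t+1}\ge\alpha$. The laws $\omega_{t_k}$ and $\mathbf e_{k+1}$ have disjoint supports. If $\alpha'=0$, nothing changes at this step. Otherwise, bounding KL by the $\chi^2$ divergence,

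$$
\mathrm{KL}(\omega_t\|\omega_{t+1})\le\frac{(\alpha'^2-\alpha^2)^2}{\alpha'^2(1-\alpha'^2)}\le\frac92(\alpha'-\alpha)^2\le\delta_t .
$$

So Assumption 3 holds. Label $k$ has weight at least $8/81$ throughout $I_k$. For $k\ge2$, it has weight zero before $I_{k-1}$.

**Step 2: the loss.** Use batch size $\beta=\lceil1/s\rceil$, and put

$$
m_k=\lceil2/r(a_k)\rceil,\qquad p_k=\frac1{\beta m_ks}\le1 .
$$

Since $r(a)\le2\max\{1/a,\sqrt{s/a}\}$, we have $m_k\ge\min\{a_k,\sqrt{a_k/s}\}$. Thus

$$
\max\{m_k,m_k^2s\}\ge a_k,\qquad m_k\le3/r(a_k)\le12T. \tag{14}
$$

Let $(G_k,S_k)$ be a chain with $m_k$ cells, acting on its own group of coordinates $\theta^{(k)}$. Evaluate it at $x^{(k)}=\sqrt{m_k}\,\theta^{(k)}$. Draw all cell vectors independently from the standard Gaussian law conditioned on regularity. At most $12T^2D$ coordinates are used, and the loss ignores any others.

Let $\kappa_k$ be the $1$-periodic function with mean zero such that, in each period, $1+\kappa_k'$ is a triangular bump of base $p_k$ and height $2/p_k$. Then $|\kappa_k|\le1$, $\int_0^1\kappa_k'=0$ and $\int_0^1(\kappa_k')^2\le2/p_k$. For a small absolute constant $c_0$, define

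$$
f(\theta,(k,v))=\frac12+\frac{c_0}{m_k}\Big[G_k(x^{(k)})+\kappa_k\big(S_k(x^{(k)})+v\big)\Big].
$$

The phase $\tilde v=S_k(x^{(k)})+v \bmod 1$ is uniform. Therefore

$$
F_t(\theta)=\frac12+\sum_k\omega_t(k)\frac{c_0}{m_k}G_k(x^{(k)}).
$$

The sample gradient is supported on group $k$, where it equals

$$
\frac{c_0}{\sqrt{m_k}}\Big[\nabla(G_k-S_k)+(1+\kappa_k'(\tilde v))\nabla S_k\Big]. \tag{15}
$$

For small $c_0$, Lemma C.1(a) gives Assumptions 1 and 4. The sample gradient is unbiased. Given the label, its second moment is at most

$$
\frac{c_0^2}{m_k}\Big(\|\nabla G_k\|^2+\frac2{p_k}\|\nabla S_k\|^2\Big)\le\frac12\Big(1+\frac1{m_kp_k}\Big)=\frac{1+\beta s}2\le\beta s .
$$

Averaging $\beta$ samples gives Assumption 2.

**Step 3: an auxiliary experiment.** In this experiment the cell vectors are unconditioned standard Gaussians, and all cells start *hidden*. Draw the label and phase $(k,\tilde v)$ of every potential sample in advance, independently of these vectors.

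An update is a *hit* for chain $k$ if its batch contains a sample with label $k$ and $1+\kappa_k'(\tilde v)\ne0$. A hit reveals the first hidden cell of that chain, if there is one.

Compute all feedback from the formulas of Lemma C.1(c), taking $j$ to be the first cell of the chain that was hidden at the start of the step. Use the true formulas for a chain with no hidden cell. By (15), the feedback depends on the vector of a cell that remains hidden only through the value of its function $y$ at the current point.

Let $\mathcal G$ be the event that all cell vectors are regular and that, for every $t$, all cells hidden at the start of step $t$ are quiet at the point given by $\theta_{t-1}$. On $\mathcal G$, induction on $t$ shows that this experiment coincides with the true interaction that has the same vectors, labels, phases and policy randomness.

We claim that $\Pr(\mathcal G)\ge3/4$ once $D$ is large in terms of $T$. Fix one cell, with vector $u$, and condition on all other randomness. Let $z_t\in\mathbb R^D$ be its argument at step $t$ if it is hidden at the start of that step, and let $z_t=0$ otherwise. Then $z_t$ is a function of the earlier linear measurements $\langle u,\psi(z_i)\rangle$, $i<t$.

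Let $E_t=\operatorname{span}\{\psi(z_1),\dots,\psi(z_t)\}$. By Gaussian conditioning and induction, given the first $t$ measurements, the projection of $u$ on $E_t^\perp$ is standard Gaussian in that subspace. This has two consequences.

- The projection of $u$ on $E_T$ has expected squared norm at most $T$. By (11) and Markov's inequality, $\Pr(\max_t|y(z_t)|\ge1/4)\le16T/\sqrt D$.
- The subspace $\operatorname{range}(\Pi_{z_t})\cap E_{t-1}^\perp$ has dimension at least $D-T$. By (11), $\Pr(q(z_t)\le1/2)\le\Pr(\chi^2_{D-T}\le D/2)$.

Both bounds tend to zero as $D\to\infty$, uniformly over policies. A union bound over $T$ steps and at most $12T^2$ cells proves the claim. Fix such a $D$ and set $d_0(T)=12T^2D$.

**Step 4: counting hits.** Let $U_k$ be the expected number of updates during $I_k$ in the auxiliary experiment. Given the past, an update is a hit for chain $k$ with probability at most $\min\{1,\beta p_k\}=\min\{1,1/(m_ks)\}$. No such hit occurs before $I_{k-1}$. By Markov's inequality and (14), the probability of at least $m_k$ hits by the end of $I_k$ is at most $(U_{k-1}+U_k)/a_k$.

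Suppose there are fewer hits and $\mathcal G$ holds. Then the last cell of chain $k$ is quiet throughout $I_k$. Lemma C.1(b) gives

$$
\|\nabla F_t(\theta_{t-1})\|^2\ge\Big(\frac8{81}\Big)^2\frac{c_0^2}{100\,m_k}\ge c\,r(a_k)\qquad(t\in I_k).
$$

This event has probability at least $3/4-(U_{k-1}+U_k)/a_k$. It implies that all cell vectors are regular, so conditioning on regularity can only increase its probability. This proves (13). ∎

### C.3 Proof of Theorem 5.4

**Upper bound.** Let $(n_k)$ attain (2). If $n_k<1$, do nothing during $I_k$. The cumulative error there is at most $T_k=T_kr(n_k)$.

Otherwise split $I_k$ into $n=\lfloor n_k\rfloor$ intervals of length at most $2T_k/n$. In each interval, hold the parameters fixed and compute one gradient at a uniformly random time. Apply it at the end of the interval with step size $\eta=\min\{1,(ns)^{-1/2}\}$.

Apply Lemma A.1 conditionally on the sampled times. Each sampled time is independent of the parameters used in its interval. So the expected cumulative error on $I_k$ is at most

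$$
\frac{2T_k}n\Big(\frac4\eta+n\eta s\Big)\le CT_k\Big(\frac1n+\sqrt{\frac sn}\Big).
$$

It is also at most $T_k$, and hence at most $CT_kr(n_k)$. Summing over $k$ gives $\mathcal R^*\le C\Phi$.

**Lower bound.** We apply Proposition C.2 twice.

First, $r(a)/a$ decreases continuously from $\infty$ to $0$. We can therefore choose $a_k$ with $\sum_ka_k=4N$ so that $T_kr(a_k)/a_k$ has a common value $\xi$. Summing (13) gives

$$
T\mathcal R^*\ge c\,\xi\,(3N-2N)=\frac c4\sum_kT_kr(a_k). \tag{16}
$$

Second, use the numbers $a_k'=2(T_{k-1}+T_k)$, where $T_0=0$. Then (13) gives $T\mathcal R^*\ge\frac c4\sum_kT_kr(a_k')$. Put $\varphi(x)=\min\{x,\sqrt{sx}\}$, so that

$$
\varphi(x)\le x\,r(x)\le1+\varphi(x).
$$

If $T_k\ge T_{k-1}/4$, then $a_k'\le10T_k$, and so $T_kr(a_k')\ge\varphi(T_k)/10$. Every other index has $\varphi(T_k)\le\varphi(T_{k-1})/2$, so those indices contribute at most half of $\sum_k\varphi(T_k)$. Consequently

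$$
T\mathcal R^*\ge c\sum_k\varphi(T_k)\ge cK\min\{1,\sqrt s\}. \tag{17}
$$

The allocation $n_k=\min\{a_k/4,T_k\}$ is admissible in (2). By (4), (16) and (17),

$$
T\Phi\le4\sum_kT_kr(a_k)+\sum_k\varphi(T_k)+K\le CT\mathcal R^*+K .
$$

This is the first lower bound. Bounding $K$ by (17) gives the second. ∎

### C.4 Proof of Theorem 5.5

Take $\gamma=1/2$ for the first assertion and $\gamma=1$ for the second. In both cases

$$
r(n)\asymp\min\{1,n^{-\gamma}\}\qquad(0\le n\le4N).
$$

For $\gamma=1/2$ this is (10), with constants depending on $s$. For $\gamma=1$ it follows from $s\le1/N$, with absolute constants. The implied constants below have the same dependence.

By Theorem 5.4, we may replace $\mathcal R^*$ by $\Phi$ in the first assertion. Corollary 5.2 then gives both upper bounds. It remains to find, for each policy $\pi$, a schedule with $\mathcal R(\pi,\delta)\gtrsim H^\gamma\Phi(\delta)$.

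If $H<4$, take $\delta=0$. Then (16) gives $\mathcal R(\pi,0)\ge c\,r(4N)\ge c\,\Phi(0)/4$.

Now let $H\ge4$. Put $J=\lfloor H/4\rfloor$ and, for $1\le j\le J$,

$$
K_j=J^24^j,\qquad \ell_j=\Big\lfloor\frac T{2JK_j}\Big\rfloor .
$$

We have $JK_j\le J^34^J\le e^{4J-1}\le N\le T/(4J)$. It follows that $\ell_j\ge1$ and

$$
N\le\frac T{4J}\le K_j\ell_j\le\frac T{2J}. \tag{18}
$$

Build a schedule with $J$ consecutive stages, where stage $j$ consists of $K_j$ epochs of length $\ell_j$. Set $\delta_t=4$ at the last step of each of these epochs and $\delta_t=0$ elsewhere. One final epoch covers the remaining time, which is at least $T/2$. Let $\delta^{(j)}$ be this schedule with all entries after stage $j$ set to zero.

**The policy underfunds some stage.** Apply Proposition C.2 to the full schedule. Use $a_k=8N/(JK_j)\in[8,2N]$ for the epochs of stage $j$, and $a_k=1$ for the final epoch. Since $\sum_k(U_{k-1}+U_k)\le2N$, there is a stage $j$ whose epochs contribute at most $2N/J$ to this sum. By (13), the expected cumulative error in that stage is at least

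$$
c\,\ell_j\,r\Big(\frac{8N}{JK_j}\Big)\Big(\frac34K_j-\frac14K_j\Big)\gtrsim\frac TJ\Big(\frac{JK_j}N\Big)^\gamma .
$$

Now freeze the data distribution at the end of stage $j$. The resulting instances obey $\delta^{(j)}$, and the interaction up to that time is unchanged because $\pi$ is causal. Hence

$$
\mathcal R(\pi,\delta^{(j)})\gtrsim\frac{J^\gamma}J\Big(\frac{K_j}N\Big)^\gamma. \tag{19}
$$

**An informed allocation does better.** For the schedule $\delta^{(j)}$, give $2^{i-j}N/(4K_i)$ updates to each epoch of stage $i\le j$, and give $N/2$ to the final epoch. By (18), this allocation is admissible in (2). Since $2^{j-i}K_i=2^{i-j}K_j$ and $K_j^\gamma\ge J$,

$$
\Phi(\delta^{(j)})\lesssim\frac1J\sum_{i\le j}\Big(\frac{2^{i-j}K_j}N\Big)^\gamma+N^{-\gamma}\lesssim\frac1J\Big(\frac{K_j}N\Big)^\gamma .
$$

Comparing with (19) gives $\mathcal R(\pi,\delta^{(j)})\gtrsim J^\gamma\,\Phi(\delta^{(j)})$. Since $J\ge H/8$, the proof is complete. ∎
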